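# Super Weak Compactness Characterizes Uniform Linear Convergence for Linearly Regular Split Feasibility Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Hilbert spaces, bounded linear regularity of a split feasibility problem makes the CQ algorithm converge linearly. We determine how far this principle extends. Fix a bounded linear operator $T$ between real Banach spaces, and consider methods that access the two constraint sets by minimizing over one of them at a time. We prove that some deterministic method converges linearly, uniformly on bounded sets of starting points, for every boundedly linearly regular problem if and only if $T$ is super weakly compact. For two-set convex feasibility, this means that the space is superreflexive. One algorithm, which needs no knowledge of the regularity constant and no renorming, works for all such $T$. The necessity holds even if the rate may depend on the problem and arbitrary lower semicontinuous functions may be minimized exactly. If $T$ is not super weakly compact, randomized methods have no rate determined by the regularity constant either. If $T$ is bounded below on a copy of $\ell_1$ or $c_0$, every deterministic method is arbitrarily slow, from a prescribed starting point, on some linearly regular problem with a unique solution.

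**Keywords:** Split feasibility problem, Linear regularity, Linear convergence, Super weakly compact operator, Superreflexive space

## 1 Introduction

Let $X$ and $Y$ be real Banach spaces and let $T:X\to Y$ be a nonzero bounded linear operator. Given closed convex sets $C\subseteq X$ and $Q\subseteq Y$, the split feasibility problem (SFP) asks for a point $x$ with

$$x\in C\quad\text{and}\quad Tx\in Q. \tag{1}$$

We consider only problems whose solution set $S:=C\cap T^{-1}Q$ is nonempty. The case $X=Y$, $T=I$ is the two-set convex feasibility problem.

The SFP goes back to Censor and Elfving [8], and its standard solver is Byrne's CQ algorithm [6]. In Hilbert spaces, Wang, Hu, Li and Yao [21] proved that this algorithm converges linearly when the SFP is boundedly linearly regular; see also [2, 7]. Wang, Gao, Li and Yang [20] then gave criteria for bounded linear regularity in arbitrary normed spaces. These criteria need no geometric assumption on the spaces, but the known algorithms do. The Bregman CQ algorithm of [16] requires uniform convexity and smoothness, as do the linear rates for Bregman projections onto subspaces in [1]. Restarted first-order methods turn error bounds into linear rates when a uniformly convex regularizer is available (cf. [13, 15]). So it is natural to ask when the regularity established in [20] can be exploited by any algorithm.

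We answer this question for *splitting methods*. Such a method knows $T$, has unlimited memory, and in each step minimizes a function of its choice over $C$ or over $Q$. This covers metric projections, Bregman projections with varying kernels, linear minimization, and projections onto $C$ or $Q$ intersected with known sets. The desired conclusion is the estimate familiar from Hilbert spaces,

$$\|x_n-x^*\|\le Mq^n\,\mathrm d(x_0,S)\quad\text{for each } n\ge0, \tag{2}$$

where $x^*\in S$, and $M$ and $q<1$ may depend on the problem and on a bounded set containing $x_0$.

Our main result, Theorem 4.4, says that a deterministic splitting method achieves (2) for every boundedly linearly regular SFP with operator $T$ if and only if $T$ is super weakly compact. The same condition characterizes the existence of a randomized method with a rate that depends only on $T$ and the regularity constant. Thus the spaces matter only through the operator. For example, (2) is achievable for every operator from $C[0,1]$ to $L^1[0,1]$, but not for the identity of either space.

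We also consider a single prescribed starting point (Theorem 4.3). If $T$ is bounded below on a copy of $\ell_1$ or $c_0$, every deterministic method is arbitrarily slow on some linearly regular problem. For every other $T$ that is not super weakly compact, we prove this with an error bound that misses linearity by an arbitrarily slowly growing factor. We do not know whether that factor can always be removed. A dichotomy between linear and arbitrarily slow convergence is known for alternating projections onto subspaces of a Hilbert space [3]. There, slowness comes from a lack of regularity; here it occurs in spite of regularity.

Our algorithm combines the shrinking projection method [18], minimization over the convex hull of earlier iterates [19], and restarts. A long stretch without progress produces a long chain of the kind James [10] used to characterize superreflexivity. The lower bounds use the resisting oracle principle of Nemirovsky and Yudin [13]. Related work links the geometry of a space to online regret [17] and to first-order oracle complexity [5, 9], and gives lower bounds for proximal oracles in Euclidean spaces [23]. Our difficulty is that the method may minimize arbitrary functions, while the operator supplies only a triangular system of vectors and functionals. We overcome it by arranging such a system into nested Condorcet cycles, the cyclic majorities of voting theory (cf. [12]).

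Section 2 fixes the model and recalls the facts we need about operators. Section 3 presents the algorithm. Section 4 proves the lower bounds and the characterization, and Section 5 concludes.

## 2 Notations and Preliminaries

We write $\mathbf B_X$ for the closed unit ball of $X$, $\mathbf B(x,r)$ for a closed ball, $\operatorname{co}A$ for the convex hull of $A$, and $\mathrm d$ for the distance between points or sets.

**Definition 2.1** (cf. [20, 21]). SFP (1) is *linearly regular on* $\Omega\subseteq X$ *with constant* $\kappa>0$ if

$$\mathrm d(x,S)\le\kappa\,\mathrm d(Tx,Q)\quad\text{for each }x\in C\cap\Omega .$$

It is *linearly regular* if this holds with $\Omega=X$. It is *boundedly linearly regular* if every bounded $\Omega$ admits such a constant.

**Definition 2.2.** A *query* names one of the sets $C$, $Q$ and a lower semicontinuous function $h$, with values in $(-\infty,+\infty]$, on the corresponding space. An *exact answer* is a minimizer $z$ of $h$ over the named set $A$. If $h$ is finite, convex and continuous, the answer also includes a subgradient $\zeta\in\partial h(z)$ with $\langle\zeta,z'-z\rangle\ge0$ for each $z'\in A$. An *exact oracle* assigns an exact answer to every query.

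A *splitting method* is given $X$, $Y$, $T$ and a starting point $x_0\in X$. For $n=1,2,\dots$ it poses one query and then outputs a point $x_n\in X$. Queries and outputs are arbitrary functions of $x_0$ and the answers received. A *randomized* method is such a deterministic method chosen at random, independently of the problem.

Exact answers exist when the named set is compact. They may not exist otherwise, so a method may also accept specified approximate answers. It must always accept exact ones, and convergence statements refer to all of its possible runs.

**Definition 2.3.** A deterministic method converges *linearly, uniformly on bounded sets*, for SFP (1) if for each bounded $\Omega\subseteq X$ there are $M>0$ and $q\in(0,1)$ such that every run with $x_0\in\Omega$ satisfies (2) for some $x^*\in S$.

The operator $T$ is *super weakly compact* if all its ultrapowers are weakly compact. The identity of $X$ has this property exactly when $X$ is superreflexive. The following characterization originates with James [10] and Beauzamy [4]; it restates [22, Proposition 5].

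**Lemma 2.1.** *The operator $T$ is not super weakly compact if and only if there is $\theta>0$ such that, for every $N$, there are $x_1,\dots,x_N\in\mathbf B_X$ and $f_1,\dots,f_N\in\mathbf B_{Y^*}$ with*

$$\langle f_i,Tx_j\rangle=\theta\ \text{ if } j\le i,\qquad \langle f_i,Tx_j\rangle=0\ \text{ if } j>i. \tag{3}$$

Let $\varepsilon>0$. We call $z_1,\dots,z_n\in\mathbf B_X$ an *$\varepsilon$-chain* if

$$\mathrm d\big(T\operatorname{co}\{z_1,\dots,z_i\},\,T\operatorname{co}\{z_{i+1},\dots,z_n\}\big)\ge\varepsilon\quad\text{for each }1\le i<n.$$

An infinite sequence is an $\varepsilon$-chain if all its initial segments are. Let $\nu_T(\varepsilon)$ be the supremum of the lengths of finite $\varepsilon$-chains. The next lemma is standard.

**Lemma 2.2.** (i) *If $T$ is weakly compact, there is no infinite $\varepsilon$-chain.*

(ii) *If $T$ is super weakly compact, then $\nu_T(\varepsilon)<+\infty$.*

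*Proof.* (i) Suppose that $(z_j)$ is an infinite $\varepsilon$-chain, and let $y$ be a weak cluster point of $(Tz_j)$. By Mazur's theorem, $y\in\overline{\operatorname{co}}\{Tz_j:j>i\}$ for every $i\ge0$. The case $i=0$ gives an index $i$ with $\mathrm d(y,\operatorname{co}\{Tz_1,\dots,Tz_i\})<\varepsilon$. This contradicts the chain property at that index.

(ii) Suppose that $z^n_1,\dots,z^n_n$ is an $\varepsilon$-chain for each $n$, and put $z^n_j:=0$ for $j>n$. In an ultrapower along a free ultrafilter on $\mathbb N$, the elements $(z^n_j)_n$, $j\ge1$, form an infinite $\varepsilon$-chain for the ultrapower of $T$. This contradicts (i). □

## 3 A Linearly Convergent Algorithm

The algorithm runs in phases, and phase $k$ has a center $u_k\in C$. Each cut separates $Q$ from the image of the convex hull of all points generated in the current phase.

**Algorithm 3.1.** Choose $u_0\in C$ with $\|u_0-x_0\|\le2\,\mathrm d(x_0,C)$, and set $k:=0$.

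*Step 1.* Set $z_1:=u_k$ and $j:=1$.

*Step 2.* Let $D_j:=\operatorname{co}\{z_1,\dots,z_j\}$. Find $v_j\in D_j$, $y_j\in Q$ and $\xi_j\in\mathbf B_{Y^*}$ such that, with $\rho_j:=\|Tv_j-y_j\|$,

$$\langle\xi_j,Tz-y\rangle\ge\rho_j/2\quad\text{for each }z\in D_j,\ y\in Q. \tag{4}$$

If $\rho_j\le\rho_1/4$, set $u_{k+1}:=v_j$, increase $k$ by one and go to Step 1.

*Step 3.* Set $\beta_j:=\min_{i\le j}\langle\xi_j,Tz_i\rangle-\rho_j/2$ and

$$C_j:=\{x\in C:\langle\xi_i,Tx\rangle\le\beta_i\text{ for each }i\le j\}.$$

Choose $s,s'\in C_j$ with $\|s-u_k\|\le2\,\mathrm d(u_k,C_j)$ and $\|s'-u_0\|\le2\,\mathrm d(u_0,C_j)$. Set

$$e:=\|s-u_k\|,\qquad R:=\max\{\|s'-u_0\|,\tfrac12\|u_k-u_0\|\},\qquad z_{j+1}:=\frac{Rs+es'}{R+e}.$$

Increase $j$ by one and go to Step 2.

The output $x_n$ after $n\ge1$ queries is the most recent center. The only purpose of $s'$ is to keep the centers bounded.

**Proposition 3.1.** *Algorithm 3.1 is a well-defined splitting method. The initialization and Step 2 use one query each, and Step 3 uses two. With $\delta_k:=\mathrm d(Tu_k,Q)$, the points of phase $k$ satisfy*

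$$\|z_j-u_k\|\le8\,\mathrm d(u_k,S),\qquad\|z_j-u_0\|\le4\,\mathrm d(u_0,S), \tag{5}$$

*and $\delta_{k+1}\le\delta_k/2$ if the phase ends.*

*Proof.* Let $d_j:=\mathrm d(TD_j,Q)$. If $d_j=0$, the compact set $TD_j$ meets $Q$, and we may take $\rho_j=0$ and $\xi_j=0$. Otherwise, separation gives a unit functional $\xi_j$ with $\langle\xi_j,Tz-y\rangle\ge d_j$ on $D_j\times Q$, and any $v_j,y_j$ with $\rho_j\le2d_j$ satisfy (4).

Step 2 is the query on $Q$ with $h=\mathrm d(\cdot,TD_j)$. An exact answer $(y_j,\zeta)$ satisfies (4) with $\xi_j=-\zeta$ and $\rho_j=d_j$, because $0=h(Tz)\ge d_j+\langle\zeta,Tz-y_j\rangle$ for $z\in D_j$. In all cases (4) gives $d_j\le\rho_j\le2d_j$. Hence $\delta_k\le\rho_1\le2\delta_k$, and $\delta_{k+1}\le\rho_1/4\le\delta_k/2$ if the phase ends.

By (4), $S\subseteq C_j$. So $s$ and $s'$ exist, and each is found by minimizing over $C$ a distance function plus the indicator function of a polyhedron. Step 3 is reached only if $\rho_1>0$. Then $u_k$ violates the first cut, so $e>0$.

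Since $\|s-u_0\|\le e+2R$ and $\|s'-u_k\|\le3R$, we have

$$\|z_{j+1}-u_k\|\le\frac{4Re}{R+e}\le4e\le8\,\mathrm d(u_k,S)$$

and

$$\|z_{j+1}-u_0\|\le\frac{R(e+2R)+eR}{R+e}=2R\le\max\{4\,\mathrm d(u_0,S),\|u_k-u_0\|\}.$$

As $u_{k+1}$ is a convex combination of the $z_j$, (5) follows by induction on $k$. □

**Theorem 3.1.** *Suppose that SFP (1) is linearly regular on $\mathbf B(x_0,14\,\mathrm d(x_0,S))$ with constant $\kappa$, and let $(x_n)$ be generated by Algorithm 3.1.*

(i) *If $T$ is weakly compact, then $(x_n)$ converges in norm to some $x^*\in S$.*

(ii) *If $T$ is super weakly compact and $\nu:=\nu_T(1/(64\kappa))$, then*

$$\|x_n-x^*\|\le(2+96\kappa\|T\|)\,2^{-n/(3\nu)}\,\mathrm d(x_0,S)\quad\text{for each }n\ge0.$$

*Proof.* Write $d:=\mathrm d(x_0,S)$. Then $\|u_0-x_0\|\le2d$ and $\mathrm d(u_0,S)\le3d$. By (5), all centers lie in $\mathbf B(x_0,14d)$, so $\mathrm d(u_k,S)\le\kappa\delta_k$.

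Suppose that phase $k$ generates $z_1,\dots,z_N$ with $N\ge2$, and let $i<N$. By construction,

$$\langle\xi_i,Tz_l\rangle\ge\beta_i+\rho_i/2\ \text{ for } l\le i,\qquad\langle\xi_i,Tz_l\rangle\le\beta_i\ \text{ for } l>i.$$

The phase did not end at index $i$, so $\rho_i/2>\rho_1/8\ge\delta_k/8>0$. Together with (5), this shows that the points $(z_l-u_k)/(8\kappa\delta_k)$ form a $1/(64\kappa)$-chain.

If $T$ is weakly compact, every phase therefore ends, by Lemma 2.2(i). Proposition 3.1 gives

$$\|u_{k+1}-u_k\|\le8\kappa\delta_k\le8\kappa2^{-k}\delta_0\le24\kappa\|T\|2^{-k}d.$$

So $(u_k)$ converges to some $x^*$, which lies in $S$ because $\delta_k\to0$, and

$$\|u_k-x^*\|\le48\kappa\|T\|2^{-k}d. \tag{6}$$

This proves (i).

If $T$ is super weakly compact, each phase uses at most $3\nu$ queries, and $\nu$ is finite by Lemma 2.2(ii). For $n\ge1$ we thus have $x_n=u_k$ with $k\ge\lfloor(n-1)/(3\nu)\rfloor\ge n/(3\nu)-1$, and (6) gives (ii). For $n=0$, use (6) and $\|x_0-u_0\|\le2d$. □

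**Remark 3.1.** The algorithm benefits from good geometry without being told of it. Let $\varrho_Y$ be the modulus of smoothness of $Y$, and suppose that Step 2 is answered exactly. Then $\xi_j$ norms $Tv_j-y_j$, and

$$\langle\xi_j,T(z_{j+1}-v_j)\rangle\le-\rho_j/2,\qquad\|T(z_{j+1}-v_j)\|\le64\kappa\|T\|\rho_j.$$

Testing the point $v_j+t(z_{j+1}-v_j)$ gives

$$\rho_{j+1}\le\rho_j\big(1-t/2+2\varrho_Y(64\kappa\|T\|t)\big)\quad\text{for each }t\in[0,1].$$

If $Y$ is a Hilbert space, a phase therefore uses $O(1+\kappa^2\|T\|^2)$ queries, for every Banach space $X$.

## 4 Necessity of Super Weak Compactness

### 4.1 Cones That Hide a Word

We attach two cones to each word over a fixed alphabet. They meet at a definite angle along a ray that identifies the word, yet a query can be answered at the cost of fixing only one more letter.

Let $W$ be the set of words of length $n$ over $\mathbb Z_{31}$. For $i=0,\dots,30$, order the letters cyclically as $i,i+1,\dots,i+30$. Let $\pi_i(\omega)\in\{1,\dots,31^n\}$ be the rank of $\omega$ in the resulting lexicographic order, and set

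$$F(\omega,\omega'):=\frac1{31}\sum_{i=0}^{30}\operatorname{sgn}\big(\pi_i(\omega)-\pi_i(\omega')\big).$$

Then $|F|\le1$ and $F(\omega,\omega)=0$. For $1\le j\le30$, the letter $a-j$ precedes $a$ in exactly $31-j$ of these orders. Hence, if $\sigma\in\{+1,-1\}$ and the first differing letters of $\omega$ and $\omega'$ are $a$ and $a-\sigma j$ respectively, then

$$\sigma F(\omega,\omega')=1-2j/31. \tag{7}$$

In particular, $|F(\omega,\omega')|\ge1/31$ whenever $\omega\ne\omega'$. For $w\in\mathbb R^W$ put $F(\omega,w):=\sum_{\omega'}w(\omega')F(\omega,\omega')$. We write $\mathbf 1_\omega$ for the unit vector at $\omega$.

Fix $\sigma$ and a word $v$ of length less than $n$. Let $P_v$ be the cone of all $w\in\mathbb R^W_+$ supported on words that extend $v$. For $w\in P_v$ and a letter $a$, let $w[a]$ be the total weight of the words that extend $va$, and set

$$\phi_a(w):=\frac1{31}\sum_{j=1}^{31}j\,w[a-\sigma j].$$

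Define the polyhedral cones

$$O^\sigma_{v,a}:=\{w\in P_v:6\phi_a(w)\le\|w\|_1+5w[a]\},\qquad I^\sigma_{v,a}:=\{w\in O^\sigma_{v,a}:3\phi_a(w)\le\|w\|_1\}.$$

Finally, for $v=v_1\cdots v_t$ with $0\le t\le n$, and for $\omega\in W$, set

$$A^\sigma_v:=\sum_{s=1}^tI^\sigma_{v_1\cdots v_{s-1},\,v_s},\qquad K^\sigma(\omega):=A^\sigma_\omega+\mathbb R_+\mathbf 1_\omega ,$$

where an empty sum is $\{0\}$. All these cones are polyhedral, hence closed.

**Lemma 4.1.** *Let $v$ have length less than $n$, and let $\omega\in W$.*

(i) $\bigcup_aO^\sigma_{v,a}=\bigcup_aI^\sigma_{v,a}$.

(ii) *If $\omega$ extends $va$, then $A^\sigma_v+I^\sigma_{v,a}\subseteq K^\sigma(\omega)\subseteq A^\sigma_v+O^\sigma_{v,a}$.*

(iii) *If $w\in K^+(\omega)$ and $w'\in K^-(\omega)$, then*

$$\big\|w-\|w\|_1\mathbf 1_\omega\big\|_1\le6F(\omega,w-w'). \tag{8}$$

*Proof.* (i) Shifting the summation index gives

$$\phi_{a+\sigma}(w)=\phi_a(w)+\|w\|_1/31-w[a].$$

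Let $w\in O^\sigma_{v,a}\setminus I^\sigma_{v,a}$. Then $2\|w\|_1<6\phi_a(w)\le\|w\|_1+5w[a]$, so $w[a]>\|w\|_1/5$. Therefore

$$6\phi_{a+\sigma}(w)\le\|w\|_1-w[a]+\tfrac6{31}\|w\|_1\le\|w\|_1,$$

which shows that $w\in I^\sigma_{v,a+\sigma}$.

(ii) The first inclusion is immediate. For the second, $\mathbf 1_\omega$ and all summands of $A^\sigma_\omega$ after $I^\sigma_{v,a}$ are supported on words that extend $va$. Every nonnegative $w$ with such support has $\phi_a(w)=w[a]=\|w\|_1$, and so belongs to the convex cone $O^\sigma_{v,a}$.

(iii) If $\omega$ extends $va$ and $w\in I^\sigma_{v,a}$, then (7) and $|F|\le1$ give

$$\sigma F(\omega,w)\ge\|w\|_1-2\phi_a(w)\ge\|w\|_1/3.$$

By addition, $\sigma F(\omega,w)\ge\|w\|_1/3$ on all of $A^\sigma_\omega$. Thus $F(\omega,w')\le0$ for $w'\in K^-(\omega)$. Write $w\in K^+(\omega)$ as $\alpha\mathbf 1_\omega+\bar w$ with $\alpha\ge0$ and $\bar w\in A^+_\omega$. The left side of (8) is at most $2\|\bar w\|_1\le6F(\omega,\bar w)=6F(\omega,w)$, and (8) follows. □

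We now use a sequence of word sets $W_m$ with word lengths $n_m$, regarded as disjoint for different $m$.

**Lemma 4.2.** *Suppose that $T$ is not super weakly compact. Fix $e_1,e_2\in X$ and $\varphi_1,\varphi_2\in Y^*$ such that the matrix $(\langle\varphi_i,Te_j\rangle)$ is the identity. There is $L>0$, depending only on $T$, with the following property. For any lengths $(n_m)$ there are $b_\omega\in\mathbf B_X$ and $g_\omega\in L\mathbf B_{Y^*}$, indexed by $\omega\in\bigcup_mW_m$, such that*

$$\langle g_\omega,Tb_{\omega'}\rangle=\begin{cases}F(\omega,\omega'),&\text{if $\omega,\omega'$ lie in the same }W_m,\\0,&\text{otherwise,}\end{cases} \tag{9}$$

*and $\langle g_\omega,Te_i\rangle=\langle\varphi_i,Tb_\omega\rangle=0$ for $i=1,2$.*

*Proof.* The $e_i$ and $\varphi_i$ exist because $T$ has infinite rank. Let $\theta$ be as in Lemma 2.1, and let $X_0\subseteq X$ and $\Phi_0\subseteq Y^*$ be finite. We claim that for every $N$ there is a system satisfying (3), with all norms at most $3$, such that

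$$\langle f_i,Tx\rangle=0\ \text{ for }x\in X_0,\qquad\langle\varphi,Tx_j\rangle=0\ \text{ for }\varphi\in\Phi_0. \tag{10}$$

Let $\eta>0$ and take a sufficiently long system from Lemma 2.1. By the pigeonhole principle it has $N+2$ indices on which each of the finitely many quantities $\langle f_j,Tx\rangle$ and $\langle\varphi,Tx_j\rangle$ varies by at most $\eta$. Relabel these indices increasingly as $0,\dots,N+1$.

The elements $x_j-x_{N+1}$ and $f_i-f_0$, for $1\le i,j\le N$, have norm at most $2$, satisfy (3), and satisfy (10) up to $\eta$. The conditions (10) define fixed closed subspaces of finite codimension. So perturbations of size $O(\eta)$ make (10) exact, and they change the invertible matrix (3) by $O(\eta)$. We restore (3) by replacing the functionals with linear combinations whose coefficient matrix is $I+O(\eta)$. This preserves (10), and a small $\eta$ proves the claim.

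After rescaling, we may assume that $\|x_j\|\le1$, that $\|f_i\|\le9/\theta$, and that the nonzero entries in (3) equal $1$. Put $f_0:=0$ and $s_J:=f_J+f_{J-1}-f_N$, so that $\langle s_J,Tx_j\rangle=\operatorname{sgn}(J-j)$.

For words of length $n$, take $N=31^{n+1}$ and $J_i(\omega):=i\,31^n+\pi_i(\omega)$, and define

$$b_\omega:=\frac1{31}\sum_{i=0}^{30}x_{J_i(\omega)},\qquad g_\omega:=\sum_{i=0}^{30}s_{J_i(\omega)}.$$

Then $\|g_\omega\|\le L:=31\cdot27/\theta$, and

$$\langle g_\omega,Tb_{\omega'}\rangle=\frac1{31}\sum_{i,i'}\operatorname{sgn}\big(J_i(\omega)-J_{i'}(\omega')\big)=F(\omega,\omega'),$$

because the terms with $i\ne i'$ equal $\operatorname{sgn}(i-i')$ and cancel. Carry out this construction for $m=1,2,\dots$ in turn, each time letting $X_0$ and $\Phi_0$ consist of all vectors and functionals already chosen, including the $e_i$ and $\varphi_i$. □

Given such a system, define

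$$U_mw:=\sum_{\omega\in W_m}w(\omega)b_\omega,\qquad p_m(y):=\max_{\omega\in W_m}|\langle g_\omega,y\rangle| .$$

Then $\|U_mw\|\le\|w\|_1$, $p_m(TU_mw)\le\|w\|_1$ and $p_m\le L\|\cdot\|$. We say that $y\in Y$ *identifies* $\omega\in W_m$ if $p_m(y-Tb_\omega)<1/62$. Since $p_m(Tb_\omega-Tb_{\omega'})\ge1/31$ for distinct words of $W_m$, each $y$ identifies at most one of them.

Let $\Delta:=\prod_m\{w_m\in\mathbb R_+^{W_m}:\|w_m\|_1\le1\}$, a finite or countable product with its compact product topology. Let $Z^+\subseteq X\times\Delta$ and $Z^-\subseteq Y\times\Delta$ be compact and convex. Each choice of words $\omega^m\in W_m$ determines compact convex sets

$$\begin{aligned}C&:=\{x:(x,w)\in Z^+\text{ for some $w$ with }w_m\in K^+(\omega^m)\text{ for all }m\},\\Q&:=\{y:(y,w)\in Z^-\text{ for some $w$ with }w_m\in K^-(\omega^m)\text{ for all }m\}.\end{aligned} \tag{11}$$

A *state* is a sequence $(v^m)$ in which $v^m$ is a word of length at most $n_m$. We call $v^m$ *complete* if its length is $n_m$.

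**Proposition 4.1.** *Suppose that the sets (11) are nonempty for every choice of words. Given a state and a query, there are an answer and a new state such that:*

(a) *the new state appends one letter to each incomplete word;*

(b) *the answer is exact for every choice $(\omega^m)$ extending the new state.*

*Proof.* Let $h$ be the queried function. Take $\sigma=+1$ if the query names $C$ and $\sigma=-1$ otherwise, and omit $\sigma$ from the notation. Put $H_m:=K(v^m)$ if $v^m$ is complete. Otherwise put

$$H_m:=\bigcup_a(A_{v^m}+O_{v^m,a})=\bigcup_a(A_{v^m}+I_{v^m,a}),$$

where the equality is Lemma 4.1(i). The set of $(z,w)\in Z$ with $w_m\in H_m$ for all $m$ is compact, and it is nonempty by Lemma 4.1(ii). Let $(\bar z,\bar w)$ minimize $h(z)$ over it.

To each incomplete $v^m$, append a letter $a_m$ such that $\bar w_m\in A_{v^m}+I_{v^m,a_m}$. Let $E$ be the set of $z$ for which some $(z,w)\in Z$ has $w_m\in A_{v^m}+O_{v^m,a_m}$ at these indices and $w_m\in K(v^m)$ at the others. Then $E$ is convex, and $\bar z$ minimizes $h$ over $E$. If $h$ is finite, convex and continuous, the usual optimality condition gives $\zeta\in\partial h(\bar z)$ with $\langle\zeta,z-\bar z\rangle\ge0$ on $E$.

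For every choice of words extending the new state, Lemma 4.1(ii) shows that the named set contains $\bar z$ and is contained in $E$. So $\bar z$, together with $\zeta$ when required, is an exact answer. □

Against a deterministic method we use Proposition 4.1 as follows. We start from the empty words and answer the queries in turn, giving a repeated query its earlier answer. At any time we may complete one of the words as we please, and all earlier answers stay exact. Once every word is determined, we answer all remaining queries exactly in an arbitrary way. This defines an exact oracle for (11).

### 4.2 Lower Bounds for the SFP

We first exclude rates that depend only on the regularity constant.

**Theorem 4.1.** *Suppose that $T$ is not super weakly compact. There are $\kappa,c>0$, depending only on $T$, with the following property. For each $N\ge1$ and each randomized splitting method started at $0$, there are polytopes $C\subseteq\mathbf B_X$ and $Q\subseteq Y$ and an exact oracle such that SFP (1) is linearly regular with constant $\kappa$, has a unique solution $x^*$, and*

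$$\mathbb P(\|x_N-x^*\|<c)\le1/4.$$

*Proof.* Use a single word set with length $n=200N$, and drop the index $m$. Take

$$Z^+:=\{(Uw,w):w\in\Delta,\ \|w\|_1=1\},\qquad Z^-:=\{(TUw,w):w\in\Delta,\ \|w\|_1=1\}.$$

For the word $\omega$ we have $b_\omega\in S$. By (8) and (9),

$$\|x-b_\omega\|\le6\langle g_\omega,Tx-y\rangle\le6L\|Tx-y\|\quad\text{for each }x\in C,\ y\in Q.$$

So $S=\{b_\omega\}$, and we may take $\kappa=6L$. Put $c:=1/(62L\|T\|)$. If $\|x_N-b_\omega\|<c$, then $Tx_N$ identifies $\omega$.

For each query and each incomplete word $v$, fix an answer and a letter $a(v)$ as in Proposition 4.1. The oracle for $\omega$ finds the shortest prefix $v$ of $\omega$ that is followed in $\omega$ by $a(v)$, and returns the corresponding answer. If there is no such prefix, it returns any exact answer.

Fix a deterministic method and let $\omega$ be uniformly distributed. Expose its letters from left to right, only as far as this rule requires. Each query depends only on letters exposed earlier. Hence each newly exposed letter settles the current query with conditional probability at least $1/31$. The number $\tau$ of letters exposed during $N$ queries thus satisfies $\mathbb E\tau\le31N$.

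The output $x_N$ is a function of the exposed letters, and the other letters remain uniformly distributed. So $Tx_N$ identifies $\omega$ with probability at most

$$\mathbb P(\tau=n)+\frac1{31}\le\frac{31}{200}+\frac1{31}<\frac14 .$$

The oracles do not depend on the method. Averaging over the randomness of the method therefore yields a word $\omega$ with the required property. □

The next theorem allows the constants to depend on the problem. We place one word at each of infinitely many points of a parabola. The curvature ensures that no point of $C$ violates the constraints belonging to two different words, and this keeps the regularity constant finite.

**Theorem 4.2.** *Suppose that $T$ is not super weakly compact. There are $\kappa>0$ and a bounded sequence $(a_m)$ in $X$ with the following property. For each deterministic splitting method there are compact convex sets $C$, $Q$ and an exact oracle such that:*

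(i) *SFP (1) is linearly regular with constant $\kappa$;*

(ii) *for every positive sequence $\varepsilon_n\to0$ and all sufficiently large $m$, the run from $x_0=a_m$ admits no $x^*\in S$ with*

$$\|x_n-x^*\|\le\varepsilon_n\,\mathrm d(x_0,S)\quad\text{for each }n\ge0. \tag{12}$$

*Proof.* Apply Lemma 4.2 with $n_m:=m^2+1$ for $m\ge1$. Put

$$t_m:=2^{-m},\qquad a_m:=t_me_1+t_m^2e_2,\qquad r_m:=\frac{4^{-m-1}}m,$$

$$\psi_m(y):=\langle\varphi_2,y\rangle-2t_m\langle\varphi_1,y\rangle+t_m^2 .$$

Each $\psi_m$ is affine, is Lipschitz with constant $L':=\|\varphi_1\|+\|\varphi_2\|$, and vanishes at $Ta_m$.

On the compact convex set $\Lambda:=\{w\in\Delta:\sum_m\|w_m\|_1\le1\}$, consider the continuous affine map

$$x(w):=\sum_{m\ge1}(\lambda_ma_m+r_mU_mw_m),\qquad\lambda_m:=\|w_m\|_1.$$

With $t_0:=0$ and $\lambda_0:=1-\sum_{m\ge1}\lambda_m$, we have

$$\psi_m(Tx(w))=\sum_{l\ge0}\lambda_l(t_l-t_m)^2\ge mr_m(1-\lambda_m). \tag{13}$$

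Take $Z^+:=\{(x(w),w):w\in\Lambda\}$ and

$$Z^-:=\{(y,w')\in T(x(\Lambda))\times\Delta:\ p_m(y-r_mTU_mw'_m)\le\psi_m(y)/m\text{ for all }m\}.$$

Both sets are compact and convex, and both contain $(0,0)$.

We first prove (i) for an arbitrary choice of words. Set

$$G_m(y):=\min\{p_m(y-r_mTU_mw'):w'\in K^-(\omega^m),\ \|w'\|_1\le1\}.$$

This function is convex and $L$-Lipschitz. The set $Q$ consists of the points of $T(x(\Lambda))$ at which $G_m\le\psi_m/m$ for all $m$.

Let $x=x(w)\in C$, with $w_m\in K^+(\omega^m)$ for all $m$. By Lemma 4.2, $G_m(Tx)$ depends only on $w_m$, and it vanishes if $w_m=\lambda_m\mathbf 1_{\omega^m}$. Using (8) for the lower bound and $w'=0$ for the upper bound, we get

$$\frac{r_m}6\|w_m-\lambda_m\mathbf 1_{\omega^m}\|_1\le G_m(Tx)\le r_m\lambda_m. \tag{14}$$

Suppose that $x\notin S$. Then $\gamma:=G_m(Tx)-\psi_m(Tx)/m>0$ for some $m$. By (13) and (14), this forces $\lambda_m>1/2$, so $m$ is unique. The function $G_m-\psi_m/m$ is nonpositive on $Q$, and hence

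$$\gamma\le(L+L')\,\mathrm d(Tx,Q).$$

Let $s:=\gamma/G_m(Tx)\in(0,1]$, and replace $w_m$ by $(1-s)w_m+s\lambda_m\mathbf 1_{\omega^m}$. This changes none of the values $\psi_l$, and none of the values $G_l$ with $l\ne m$. By convexity it lowers $G_m$ by at least $\gamma$. So the new point lies in $S$, and by (14) it is within $6\gamma$ of $x$. This proves (i) with $\kappa:=6(L+L')$.

Next we choose the words. For $m=1,2,\dots$ in turn, start the method at $a_m$, answer its first $m$ queries by Proposition 4.1, and call the $m$th output $\hat x_m$. At most $1+\dots+m<n_m$ queries have been answered in total, so the $m$th word is still incomplete. Complete it to a word $\omega^m$ that $T\hat x_m/r_m$ does not identify.

Suppose that (12) holds for the run from $a_m$, with $x^*=x(w)\in S$ and $w$ as above. Since $a_m+r_mb_{\omega^m}\in S$, we have $\mathrm d(a_m,S)\le r_m$. The cases $n=0$ and $n=m$ of (12) give

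$$\psi_m(Tx^*)\le\beta r_m,\qquad\|\hat x_m-x^*\|\le\varepsilon_mr_m,$$

where $\beta:=L'\|T\|\varepsilon_0$. By (13), $1-\lambda_m\le\beta/m$. By (14) and $Tx^*\in Q$, also $\|w_m-\lambda_m\mathbf 1_{\omega^m}\|_1\le6\beta/m$. Consequently

$$p_m(T\hat x_m/r_m-Tb_{\omega^m})\le\|w_m-\mathbf 1_{\omega^m}\|_1+L\|T\|\varepsilon_m\le\frac{7\beta}m+L\|T\|\varepsilon_m .$$

For large $m$ the right side is less than $1/62$, contrary to the choice of $\omega^m$. This proves (ii). □

In Theorem 4.2, what is hard is to approach a solution near the starting point, as (2) requires. In the next theorem the solution is unique and the starting point is fixed.

**Theorem 4.3.** *Let a deterministic splitting method, a point $x_0\in X$ and a positive sequence $\varepsilon_n\to0$ be given. In each of the cases below there are compact convex sets $C$, $Q$ with $S=\{x^*\}$, and an exact oracle, such that*

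$$\|x_n-x^*\|\ge\varepsilon_n\quad\text{for all sufficiently large }n$$

*and the stated error bound holds with a constant $\kappa$ depending only on $T$.*

(i) *$T$ is not super weakly compact, and $\ell:(0,\infty)\to[1,\infty)$ is any function with $\ell(t)\to\infty$ as $t\downarrow0$. The error bound is $\|x-x^*\|\le\kappa\delta\ell(\delta)$ for $x\in C\setminus S$, where $\delta:=\mathrm d(Tx,Q)$.*

(ii) *$T$ is bounded below on a subspace isomorphic to $\ell_1$ or $c_0$. The error bound is $\|x-x^*\|\le\kappa\,\mathrm d(Tx,Q)$ for $x\in C$.*

*Proof.* (i) Let $L$ be as in Lemma 4.2. Choose $r_m>0$ with $r_{m+1}\le r_m/2$ and $\ell\ge m$ on $(0,r_m]$. Choose integers $1\le N_0<N_1<\cdots$ such that

$$\varepsilon_n\le\frac{r_m}{62L\|T\|}\quad\text{for each }n>N_{m-1}.$$

Apply Lemma 4.2 with $n_m:=2N_m$. For $w\in\Delta$ with $\|w_m\|_1=1$ for all $m$, put $x(w):=\sum_mr_mU_mw_m$. Let $Z^+$ and $Z^-$ consist of the corresponding pairs $(x(w),w)$ and $(Tx(w),w)$.

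For any choice of words, $x^*:=\sum_mr_mb_{\omega^m}$ lies in $S$. For $x=x(w)\in C$ and $y=Tx(w')\in Q$, with $w,w'$ as in (11), relations (8) and (9) give

$$r_m\|w_m-\mathbf 1_{\omega^m}\|_1\le6\langle g_{\omega^m},Tx-y\rangle\le6L\|Tx-y\|.$$

Hence $\|x-x^*\|\le\sum_m\min\{6L\delta,2r_m\}$, and in particular $S=\{x^*\}$. If $\delta>0$, at most $\ell(\delta)$ of the $r_m$ are at least $\delta$, and the others sum to at most $2\delta$. This gives the error bound with $\kappa:=6L+4$.

Answer the queries by Proposition 4.1. After the $N_m$th output, the $m$th word has at least $N_m$ free letters, and so has more than $N_m$ completions. Choose a completion $\omega^m$ that is identified by none of $Tx_1/r_m,\dots,Tx_{N_m}/r_m$. Since $p_m(Tx^*/r_m-Tb_{\omega^m})=0$, we obtain

$$\|x_n-x^*\|\ge\frac{r_m}{62L\|T\|}\ge\varepsilon_n\quad\text{for each }N_{m-1}<n\le N_m.$$

(ii) Let $E$ be the $\ell_1$-sum or the $c_0$-sum of the finite-dimensional spaces $\ell_1(W_m)$, according to the hypothesis. It embeds isometrically in $\ell_1$ or $c_0$, respectively. So there are a constant $L$, independent of the word lengths, and an operator $J:E\to X$ with $\|J\|\le1$ and $\|w\|_E\le L\|TJw\|$.

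Put $b_\omega:=J\mathbf 1_\omega$. For $\omega\in W_m$, let $g_\omega$ be a Hahn–Banach extension of the functional $TJw\mapsto F(\omega,w_m)$. Then $\|g_\omega\|\le L$ and (9) holds. Repeat the construction in (i) with this system and $r_m=2^{-m}$. By (8), $\|w_m-\mathbf 1_{\omega^m}\|_1\le6\|w_m-w'_m\|_1$ for every $m$. Therefore

$$\|x-x^*\|\le6\big\|\big(r_m(w_m-w'_m)\big)_m\big\|_E\le6L\|Tx-y\|\quad\text{for each }x\in C,\ y\in Q,$$

which is the error bound with $\kappa:=6L$. □

### 4.3 The Characterization

**Theorem 4.4.** *For a nonzero bounded linear operator $T$ between real Banach spaces, the following statements are equivalent:*

(a) *$T$ is super weakly compact.*

(b) *Algorithm 3.1 converges linearly, uniformly on bounded sets, for every boundedly linearly regular SFP with operator $T$.*

(c) *Some deterministic splitting method converges linearly, uniformly on bounded sets, for every linearly regular SFP with operator $T$ and compact sets $C$, $Q$.*

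(d) *For all $\kappa,\varepsilon>0$ there are $N\ge1$ and a randomized splitting method, started at $0$, such that $\mathbb P(\mathrm d(x_N,S)<\varepsilon)\ge1/2$ for every SFP with operator $T$ that is linearly regular with constant $\kappa$ and has $\mathrm d(0,S)\le1$.*

*Proof.* As $x_0$ ranges over a bounded set, the balls $\mathbf B(x_0,14\,\mathrm d(x_0,S))$ stay in a bounded set. So Theorem 3.1(ii) gives (a)⇒(b). It also gives (a)⇒(d), since its constants depend only on $T$ and $\kappa$. The implication (b)⇒(c) is trivial. Theorem 4.2, with $\varepsilon_n=Mq^n$, gives (c)⇒(a), and Theorem 4.1 gives (d)⇒(a). □

**Corollary 4.1.** *For the two-set convex feasibility problem in a Banach space $X\ne\{0\}$, each of (b), (c) and (d) holds if and only if $X$ is superreflexive. If $X$ is a nonreflexive Banach lattice, every deterministic splitting method is arbitrarily slow on linearly regular problems, in the sense of Theorem 4.3(ii).*

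*Proof.* Apply Theorem 4.4 to the identity. For the second assertion, use Theorem 4.3(ii) and the fact that a nonreflexive Banach lattice contains a copy of $\ell_1$ or $c_0$ [11, Theorem 1.c.5]. □

**Remark 4.1.** Compact operators, and operators that factor through a superreflexive space, are super weakly compact. So (b) holds whenever $T$ is compact or one of $X$, $Y$ is superreflexive. It also holds for every operator from a space $C(K)$ to a space $L^1(\mu)$, because these factor through a Hilbert space by Grothendieck's theorem (see [14]).

On the other hand, (b)–(d) fail for the integration operator $Tx(t)=\int_0^tx(s)\,ds$ from $L^1[0,1]$ to $C[0,1]$. Indeed, (3) holds with $\theta=1$ when $x_j$ is $N$ times the indicator of $[(j-1)/N,j/N]$ and $f_i$ is evaluation at $i/N$.

## 5 Conclusions

Bounded linear regularity can be verified in any normed space by the criteria of [20]. We have shown that, in Banach spaces, deterministic splitting methods can always turn it into linear convergence, uniformly on bounded sets, exactly when the operator is super weakly compact. In that case Algorithm 3.1 does so without knowing the regularity constant or any modulus of the spaces.

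Our bounds count subproblems rather than arithmetic operations, and we have not optimized their dependence on $\kappa$. Two questions remain open. One is whether the factor $\ell$ in Theorem 4.3(i) can be removed for every operator that is not super weakly compact. The other is whether Theorems 4.2 and 4.3, like Theorem 4.1, extend to randomized methods.
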